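# Dimension Limits Combinatorial Depth: Tight Capacity Bounds for Top-$k$ Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Top-$k$ Mixture-of-Experts (MoE) layer with $N$ experts of width $H$ on $\mathbb R^d$ has at most $\binom Nk$ times as many linear regions as a generic dense layer of width $kH$. This is the Combinatorial Slicing Theorem of Su, Tang, Gong and Liu, who present it as tight. We prove that the true multiplier is
$$\bigl(\Theta(N/k)\bigr)^{\min\{k,\lceil d/2\rceil\}},$$
with absolute constants, whenever $H\ge k^{1/3}$ or $d\ge\log_2k$. For fixed $k$ and $d$, the binomial factor has the right order in $N$ if and only if $d\ge 2k-1$. In that range we also determine the leading constant for many wide experts: exactly at $d=2k-1$, within a factor $5/3$ for every $d$, and within $1+o(1)$ as $d/k\to\infty$. The slicing bound becomes asymptotically exact through a sharp transition at $d=k\ln k+k\ln\ln k+O(k)$, and we compute the limiting profile.

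## 1 Introduction

An MoE layer stores many experts and evaluates a few of them on each input (Jacobs et al., 1991; Shazeer et al., 2017). Su et al. (2026) measure the benefit by counting linear regions. Write $\mathcal C(N,k,H,d)$ for the largest possible count, and $\Phi(n,d)=\sum_{j\le d}\binom nj$ for the count of a generic dense layer of width $n$. Their main theorem is
$$\mathcal C(N,k,H,d)\le\binom Nk\,\Phi(kH,d),\tag{1}$$
and they state that the capacity is $\Theta\bigl(\binom Nk(kH)^d\bigr)$.

Inequality (1) is correct. The argument for its tightness, however, needs every coalition of $k$ experts to be selected somewhere, which fails in low dimension. It also needs every routing cell to meet all regions of the arrangement of its own experts. This can fail even when all coalitions occur, because experts are reused: a point cut out by $d$ neurons of one expert lies in at most one of that expert's cells. This leaves the question: ***how much capacity can routing create when all coalitions share one input space and one pool of neurons?***

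Our contributions are the following.

- **A sharper slicing theorem.** We bound the multiplier by $(1+k/H^3)(c_2N/k)^s$, where $s=\min\{k,\lceil d/2\rceil\}$. For fixed $k$ and $d$, this improves (1) by a factor of order $N^{k-s}$ (Theorem 4.3).
- **A matching construction.** For all $N,k,H,d$ we attain the multiplier $(c_1N/k)^s$. The constants $c_1,c_2$ are absolute (Theorem 4.4).
- **The leading constant.** We show that the attainable fraction of (1) is governed by the probability that $d$ random balls cover $k$ bins twice (Theorem 4.7).
- **Architectural laws.** Splitting experts raises the exponent of the multiplier until about $d/2$ experts are active. At $d=k(\ln k+\ln\ln k+c)$, the attainable fraction of (1) tends to $\exp(-e^{-c})$ (Section 5).

## 2 Related Work

### 2.1 Theoretical Understanding of Mixture-of-Experts

The closest work is Su et al. (2026), whose model and capacity measure we use. Boix-Adserà and Rigollet (2025) prove approximation separations governed by $\binom Nk$ when $d\gtrsim k\log^2N$, and Wong et al. (2026) study routers of low rank. Tran Huu et al. (2026) analyze the discontinuities of Top-$k$ gating. Nguyen et al. (2026) bound the number of selection patterns on a sample for statistical purposes. To our knowledge, (1) is the best previously stated bound on the regions of a Top-$k$ layer.

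### 2.2 Complexity of Linear Regions

Region counts for ReLU networks (Montúfar et al., 2014; Serra et al., 2018) rest on the theory of arrangements (Zaslavsky, 1975). Montúfar et al. (2022) obtain sharp counts for maxout layers. In those models every unit of a layer acts on its whole input space. In an MoE layer, a neuron acts only where its expert is selected.

### 2.3 Discrete Geometry of Top-$k$ Selection

The router alone is a classical object: its cells correspond to $k$-sets of $N$ points in $\mathbb R^{d+1}$. The exponent $\lceil d/2\rceil$ for the router comes from the Upper Bound Theorem (McMullen, 1970) and the sampling method of Clarkson and Shor (1989). We use both, together with the $k$-set bounds of Dey (1998) and Sharir et al. (2001). Recent preprints announce smaller $k$-set exponents (OpenAI, 2026; arXiv:2612.48367). We do not use them, and they would affect only our factor $1+k/H^3$.

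Cyclic polytopes (Gale, 1963) realize all $k$-subsets by linear scores in dimension $2k$. Wang et al. (2026) apply this to retrieval. Our construction starts from the same router. What we add is the placement of the expert hyperplanes, and upper bounds that count routing cells and neurons jointly.

## 3 Preliminaries: Counting the Regions of a Sparse Layer

### 3.1 Mixture-of-Experts: Formulation and Capacity

Throughout, $N\ge k\ge1$, $H,d\ge1$, and $[n]=\{1,\dots,n\}$. A layer is given by affine *logits* $z_i:\mathbb R^d\to\mathbb R$ and affine *neurons* (ReLU pre-activations) $g_{i,h}:\mathbb R^d\to\mathbb R$, for $i\in[N]$ and $h\in[H]$. For nonempty $I\subseteq[N]$ put
$$\mathcal V_I=\{x: z_i(x)>z_j(x)\text{ for all }i\in I,\ j\notin I\}.$$
We call $I$ a *top set* if $\mathcal V_I\ne\emptyset$, and use this term for any finite family of affine functions.

**Definition 3.1 (Regions and Geometric Capacity).** A *region* is a nonempty set obtained from a cell $\mathcal V_I$ with $|I|=k$ by prescribing a strict sign for each $g_{i,h}$ with $i\in I$. The *capacity* $\mathcal C=\mathcal C(N,k,H,d)$ is the maximum number of regions of a layer.

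**Remark 3.2 (Gating).** This is the quantity counted in the proof of (1). With equal gate weights, the output is affine on each region, and generic output weights and biases give different affine maps on different regions. With softmax weights, the regions are the pieces on which the active experts are fixed and affine.

### 3.2 Regions via Flats

For a set of neurons $T\subseteq[N]\times[H]$, let $L_T$ be their common zero set, with $L_\emptyset=\mathbb R^d$. Let $\operatorname{own}(T)\subseteq[N]$ be the set of experts represented in $T$.

**Definition 3.3 (General Position).** A layer is in *general position* if the following holds for every $T$ and every nonempty $B\subseteq[N]$. The points of $L_T$ at which the logits indexed by $B$ agree form a flat of dimension $d+1-|T|-|B|$, which is empty when this number is negative.

Such layers are dense. Regions survive small perturbations, so the capacity is attained in general position.

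**Lemma 3.4 (Counting Identity).** *In general position, the number of regions equals the number of pairs $(T,I)$ with $|I|=k$, $\operatorname{own}(T)\subseteq I$ and $L_T\cap\mathcal V_I\neq\emptyset$. Every such pair has $|T|\le d$.*

*Proof.* This is the usual deletion–restriction count. Hyperplanes in general position cut a nonempty open convex set $V$ into as many pieces as there are subfamilies whose intersection meets $V$. Indeed, both numbers are $1$ in dimension zero or when there are no hyperplanes. A new hyperplane $P$ changes neither number if it misses $V$. Otherwise it increases each by the corresponding number for $V\cap P$. Apply this to each nonempty $\mathcal V_I$. ∎

## 4 Geometric Structure and Capacity Analysis

We first state two limitations of affine routers. We then give the upper and lower bounds on capacity, and finally the leading constant.

### 4.1 The Geometry of Routing: Co-activation and Line Transversals

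Call $U\subseteq[N]$ *$K$-coactive* if it is contained in a top set of size at most $K$.

**Proposition 4.1 (Few Sets are Coactive).** *Let $N\ge K\ge2(d+1)$ and $\Gamma=(64e)^{d+1}(N/K)^{\lceil d/2\rceil}$. For $1\le u\le d+1$, at most $\Gamma\binom Ku$ sets of size $u$ are $K$-coactive.*

For counting small sets of experts, the router thus behaves as if it had only $\Gamma$ coalitions of size $K$. The proof is in Appendix A.

**Proposition 4.2 (No Two-Sided Line Transversals).** *There is an absolute constant $r$ for which the following configuration does not exist. It consists of disjoint index sets $\mathsf A,\mathsf B$ of size $r$, with an affine function $z_i$ on $\mathbb R^3$ and a line $L_i\subset\mathbb R^3$ for each index $i$. For all $a\in\mathsf A$ and $b\in\mathsf B$, each of $L_a$ and $L_b$ contains a point where $z_a$ and $z_b$ both exceed all the other functions.*

This obstruction is what makes the leading constant exact at $d=2k-1$. The proof is in Appendix B.

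### 4.2 Capacity Analysis: The Tight Slicing Theorem

Set
$$s=\min\{k,\lceil d/2\rceil\}.$$

**Theorem 4.3 (Top-$k$ Capacity Upper Bound).** *There is an absolute constant $c_2$ such that, for all $N,k,H,d$,*
$$\mathcal C(N,k,H,d)\le\Bigl(1+\frac{k}{H^3}\Bigr)\Bigl(\frac{c_2N}{k}\Bigr)^{s}\,\Phi(kH,d).$$

The proof is in Appendix C. For the lower bound, call $\mathbf m\in\mathbb Z_{\ge0}^k$ *admissible* if
$$\max(m_1,1)+\sum_{j=2}^k\max(m_j,2)\le d,$$
and define
$$\Psi(k,H,d)=\sum_{\mathbf m\text{ admissible}}\ \prod_{j=1}^k\binom H{m_j}.$$
The same sum over all $\mathbf m$ with $\sum_jm_j\le d$ equals $\Phi(kH,d)$.

**Theorem 4.4 (Top-$k$ Capacity Lower Bound).**

*(i) If $d\ge2k-1$, then*
$$\mathcal C(N,k,H,d)\ge\binom Nk\Psi(k,H,d)\ge64^{-k}\binom Nk\Phi(kH,d).$$

*(ii) There is an absolute constant $c_1>0$ such that, for all $N,k,H,d$,*
$$\mathcal C(N,k,H,d)\ge\Bigl(\frac{c_1N}{k}\Bigr)^{s}\,\Phi(kH,d).$$

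The proof is in Appendix D.

**Remark 4.5 (Tightness and Interpretation).** If $H^3\ge k$ or $d\ge\log_2k$, then $1+k/H^3\le5^s$, and the two theorems give
$$\mathcal C(N,k,H,d)=\bigl(\Theta(N/k)\bigr)^{s}\,\Phi(kH,d).\tag{2}$$
For fixed $k$ and $d$ they give $\mathcal C=\Theta(N^sH^d)$ for all $N$ and $H$. Hence the law $\Theta\bigl(\binom Nk(kH)^d\bigr)$ holds with constants independent of $N$ and $H$ exactly when $d\ge2k-1$. Table 1 compares the bounds.

**Table 1: Capacity of a Top-$k$ layer.**

| Regime | Slicing bound (1) | This paper |
|---|---|---|
| $k,d$ fixed | $O(N^kH^d)$ | $\Theta\bigl(N^{\min\{k,\lceil d/2\rceil\}}H^d\bigr)$ |
| $d$ fixed, $\lceil d/2\rceil\le k\le H^3$ | $O\bigl(\binom Nk(kH)^d\bigr)$ | $\Theta\bigl((N/k)^{\lceil d/2\rceil}(kH)^d\bigr)$ |
| $d\ge2k-1$ | $\le\binom Nk\Phi(kH,d)$ | $\ge\binom Nk\Psi(k,H,d)$ |

**Remark 4.6 (Very Narrow Experts).** The factor $1+k/H^3$ cannot be deleted. Take $d=H=1$ and $N=2k$. Tóth (2001) constructs $2k$ planar points $(w_i,b_i)$ with $ke^{\Omega(\sqrt{\log k})}$ halving partitions. One side of each is a top set of the logits $w_ix+b_i$. So $\mathcal C/k\to\infty$, while $(N/k)\Phi(k,1)=2k+2$. The range excluded from (2) therefore contains the halving-line problem.

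### 4.3 The Leading Constant for Wide Experts

Let
$$\rho=\frac{\mathcal C(N,k,H,d)}{\binom Nk\Phi(kH,d)}\in(0,1]$$
be the attainable fraction of the slicing bound. Throw $d$ balls independently and uniformly into $k$ bins. Let $\omega_d$ be the probability that every bin receives at least two. Let $\alpha$ be the probability that the first bin receives at least one and every other bin at least two. Put
$$\beta=\omega_d+\frac{2k}{d+1}\,\omega_{d+1}.$$

**Theorem 4.7 (Leading Constant).** *There are absolute constants $c_3,\gamma>0$ such that, for all $N,k,H,d$,*
$$\alpha-c_3\frac{d^2}{kH}\ \le\ \rho\ \le\ \beta+c_3\Bigl(\frac{d^2}{kH}+(N-k+1)^{-\gamma}\Bigr).$$
*Moreover:*

1. *$\omega_d\le\alpha\le\beta\le\frac53\alpha$.*
2. *If $d=2k-1$, then $\alpha=\beta=2^{1-k}\,d!/k^d$.*
3. *If $d\ge2k$, then $\beta\le\frac{d+1}{d+1-2k}\,\omega_d$.*

The proof is in Appendix E. The exponent $\gamma$ it produces is very small, so the upper bound should be read asymptotically.

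**Example 4.8 (The Critical Dimension).** For fixed $k$, as $N,H\to\infty$,
$$\mathcal C(N,k,H,2k-1)=(1+o(1))\,2^{1-k}\binom NkH^{2k-1}.$$
Top-2 routing in $\mathbb R^3$ can select every pair of experts, yet in this limit it attains exactly $3/8$ of (1).

## 5 Architectural Laws: Sparsity versus Dimension

### 5.1 The Law of Saturating Granularity

Su et al. (2026) consider splitting every expert into $m$ parts, which replaces $(N,k,H)$ by $(mN,mk,H/m)$. This preserves $N/k$ and $kH$, so (2) gives the following at once.

**Corollary 5.1 (Granularity).** *If $m$ divides $H$ and $m^4k\le H^3$, then*
$$\ln\frac{\mathcal C(mN,mk,H/m,d)}{\Phi(kH,d)}=\min\{mk,\lceil d/2\rceil\}\cdot\Bigl(\ln\frac Nk+O(1)\Bigr),$$
*with an absolute implied constant.*

**Interpretation.** For large $N/k$, each additional active expert contributes a factor of order $N/k$ until $\lceil d/2\rceil$ experts are active. After that the exponent stops growing.

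**Remark 5.2 (Flat Data).** Suppose the data fill a relatively open subset of a flat of dimension $d_{\rm eff}$. A layer restricted to that flat is an arbitrary layer on $\mathbb R^{d_{\rm eff}}$, and it can be rescaled so that all its regions meet the data. The maximum number of regions meeting the data is therefore $\mathcal C(N,k,H,d_{\rm eff})$. On such data the factor $\binom Nk$ survives only if $d_{\rm eff}\ge2k-1$. We make no claim about curved manifolds.

### 5.2 The Threshold for Full Capacity

**Corollary 5.3 (When the Slicing Bound is Attained).**

*(i) Let $k\to\infty$, $N-k\to\infty$ and $kH/d^2\to\infty$, with $d=k(\ln k+\ln\ln k+c+o(1))$ for a fixed real $c$. Then $\rho\to\exp(-e^{-c})$.*

*(ii) For all $N,k,H$ and $d\ge2k-1$, with $\tau=\min\{d/k,H\}$,*
$$\rho\ge1-k(1+2\tau)\,e^{-(\tau-1)/2}.$$

The proof is in Appendix F.

**Example 5.4 (Ambient versus Effective Dimension).** Take $k=8$ and $H=2048$. For $d=7168$, part (ii) gives $\rho\ge1-10^{-190}$ for every $N$. On flat data of dimension $10$, the capacity grows as $N^5$, whereas (1) grows as $N^8$.

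## 6 Conclusion

Apart from very narrow experts in low dimension, sparse routing multiplies capacity by $(\Theta(N/k))^{\min\{k,\lceil d/2\rceil\}}$. The slicing bound has the right order in $N$ from $d=2k-1$ onward. For many wide experts, it has the right constant beyond a window of width $O(k)$ around $k\ln k+k\ln\ln k$. We leave open the exact constant between $\alpha$ and $\beta$ for fixed $d\ge2k$, and the exact order when both $H<k^{1/3}$ and $d<\log_2k$. All our results concern the maximum over parameters, not the regions of trained layers.

## Appendix A: Proof of Proposition 4.1

Call a family of affine functions on $\mathbb R^m$ *generic* if any $m+1$ of them agree at exactly one point and no $m+2$ agree anywhere.

**Lemma A.1.** *Let $m\ge1$, and let $U\ne[n]$ be a top set of a generic family of $n\ge m+1$ functions on $\mathbb R^m$. Then some $m+1$ of the functions, indexed by a set $B$, take a common value $\theta$ at a point $v$ with*
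$$\{i:z_i(v)>\theta\}\subseteq U\subseteq\{i:z_i(v)\ge\theta\}.$$
*Consequently $U\cup B$ is a top set, and each $B$ serves at most $2^{m+1}$ sets $U$.*

*Proof.* The polyhedron $\{x:z_i(x)\ge z_j(x)\text{ for }i\in U,\ j\notin U\}$ is nonempty. If it contained a line, all differences of the functions would be constant in that direction, contradicting genericity. So it has a vertex $v$.

In every constraint tight at $v$, both sides equal $\theta=\min_{i\in U}z_i(v)$. These constraints determine $v$, so $B=\{i:z_i(v)=\theta\}$ has at least $m+1$ elements. By genericity it has exactly $m+1$. Finally, $B$ determines $v$ and $\theta$, and hence $U\setminus B$. ∎

**Lemma A.2.** *Any $n$ affine functions on $\mathbb R^d$ have at most $16^{d+1}\Phi(n,\lceil d/2\rceil)$ top sets of size at most $d+1$.*

*Proof.* This is clear for $n\le d+1$. Let $n\ge d+2$. Top sets survive small perturbations, so assume the family is generic.

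By the Upper Bound Theorem (McMullen, 1970), a $D$-polytope with $f$ facets has at most
$$\binom{f-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{f-\lfloor D/2\rfloor-1}{\lceil D/2\rceil-1}$$
vertices. A pointed polyhedron can be made bounded by one more inequality without losing a vertex. Taking $D=d+1$ and $f\le n+1$, the epigraph of the maximum of any subfamily has at most $2\Phi(n,\lceil d/2\rceil)$ vertices.

Apply Lemma A.1 to each top set of size at most $d+1$. For each resulting $B$, at most $d+1$ functions exceed $\theta$ at $v$. Keep each function independently with probability $1/2$. With probability at least $4^{-(d+1)}$, all of $B$ and none of these higher functions are kept. In that event $(v,\theta)$ is a vertex of the sampled epigraph.

Distinct sets $B$ give distinct vertices. Taking expectations, there are at most $2\cdot4^{d+1}\Phi(n,\lceil d/2\rceil)$ sets $B$, and each serves at most $2^{d+1}$ top sets. ∎

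*Proof of Proposition 4.1.* Form $S\subseteq[N]$ by keeping each index independently with probability $p=(d+1)/K\le1/2$. Let $U$ be a $u$-set contained in a top set $W$ with $|W|\le K$. If $S\cap W=U$, then $U$ is a top set of the sampled family. Since $1-p\ge4^{-p}$, this event has probability at least
$$p^u(1-p)^K\ge p^u4^{-(d+1)}.$$
Also,
$$\mathbb E\,\Phi(|S|,\lceil d/2\rceil)=\sum_{j\le\lceil d/2\rceil}\binom Njp^j\le\Bigl(\frac NK\Bigr)^{\lceil d/2\rceil}e^{d+1}.$$
By Lemma A.2, the number of $K$-coactive $u$-sets is at most $\Gamma p^{-u}$. Finally, $p^{-u}\le(K/u)^u\le\binom Ku$. ∎

## Appendix B: Proof of Proposition 4.2

Suppose the configuration exists. For indices $i,j$ on opposite sides, fix $x_{ij}\in L_i$ at which $z_i$ and $z_j$ exceed all other functions. Orient every line. Below, $i'\ne i$ is on the same side as $i$, while $j,j'$ are on the opposite side.

**Step 1: Reduction to four indices on each side.** For each $i$ and $j$, record the truth values of these statements:

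- $z_i(x_{ij})>z_j(x_{ij})$;
- $z_j-z_{i'}$ is nondecreasing along $L_i$ (one statement for each $i'$).

Let $r_1=4\cdot2^{16}$ and $r=4\cdot2^{r_1^2}$. Shrink $\mathsf A$ to $r_1$ elements. Each $j\in\mathsf B$ then has $r_1^2$ recorded values over all $i\in\mathsf A$, so we may keep four elements of $\mathsf B$ with identical records. Each $j\in\mathsf A$ now has $16$ recorded values over all $i\in\mathsf B$, so we may keep four elements of $\mathsf A$ with identical records.

Thus $|\mathsf A|=|\mathsf B|=4$, and for each $i$ the truth values do not depend on $j$. Let $S_i\subset L_i$ be the convex hull of the four points $x_{ij}$.

**Step 2: $z_i$ is the strict maximum throughout $S_i$.** Suppose the first statement is false for $i$. Then, for every $j$, the function $z_j-z_i$ is nonnegative at $x_{ij}$ and negative at each $x_{ij'}$ with $j'\ne j$. This is impossible for a point $x_{ij}$ lying between two of the others. So $z_i$ is the strict maximum at every $x_{ij}$, and hence on $S_i$.

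**Step 3: For $j\ne j'$, some $y\in S_i$ has $z_j(y)=z_{j'}(y)>z_{i'}(y)$ for all $i'$.** Say $x_{ij}$ precedes $x_{ij'}$. The function $z_j-z_{j'}$ changes sign between these points. Let $y$ be its zero, and fix $i'$.

If $z_j-z_{i'}$ is nondecreasing, it is positive at $y$ because it is positive at $x_{ij}$. Otherwise $z_{j'}-z_{i'}$ is decreasing, by Step 1. It is then positive at $y$ because it is positive at $x_{ij'}$.

**Step 4: Some point of $S_i$ has $z_i>z_j>z_{i'}$ for all $j$ and all $i'$.** The sets $\{x\in S_i:z_j(x)>z_{i'}(x)\}$ are intervals. Two of them with the same $j$ share $x_{ij}$. Two with different $j$ meet by Step 3. Finitely many pairwise intersecting intervals have a common point, and Step 2 applies there.

**Step 5: A Radon partition.** Choose three indices from each side. The coefficient vectors of their functions are six points in $\mathbb R^4$. By Radon's theorem the six indices split into nonempty sets $P,Q$ with
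$$\sum_{i\in P}\lambda_iz_i=\sum_{i\in Q}\lambda_iz_i,\qquad\lambda_i\ge0,\qquad\sum_{i\in P}\lambda_i=\sum_{i\in Q}\lambda_i=1.\tag{3}$$
Hence at no point do all functions of one part exceed all functions of the other. Assume $|P|\le3$. The following cases are excluded:

- $|P|=1$, by Step 2.
- $P$ has one index from each side, by hypothesis.
- $P$ consists of two indices from one side, by Step 4 for the third chosen index of that side.
- $P$ consists of three indices from one side, by Step 4 for the unchosen fourth index of that side.

Up to exchanging $P$ and $Q$, it remains that $P=\{a,b',b''\}$ and $Q=\{b,a',a''\}$, with the $a$'s in $\mathsf A$ and the $b$'s in $\mathsf B$. By Steps 2 and 3, at some point of $S_a$ we have
$$z_a>\theta:=z_{b'}=z_{b''}>\max(z_{a'},z_{a''})\quad\text{and}\quad z_a>z_b.$$
At that point, (3) rearranges to
$$(\lambda_a-\lambda_b)(z_a-\theta)=\lambda_b(z_b-z_a)+\lambda_{a'}(z_{a'}-\theta)+\lambda_{a''}(z_{a''}-\theta).$$
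The right side is a convex combination of negative numbers, so $\lambda_a<\lambda_b$. The same argument on $S_b$ gives $\lambda_b<\lambda_a$, a contradiction. ∎

## Appendix C: Proof of Theorem 4.3

If $s=k$, the claim follows from (1) and $\binom Nk\le(eN/k)^k$. So assume $s=\lceil d/2\rceil<k$, and set $K=4k\ge2(d+1)$.

Capacity is nondecreasing in $N$, since a new expert with a sufficiently low constant logit destroys no region. At the cost of a factor $4^s$, we may therefore assume $N\ge K$. Take a layer in general position, and let $\Gamma$ be as in Proposition 4.1.

**Step 1: Counting coactive configurations.** Let $1\le t+b\le d+1$. Consider pairs $(T,B)$ with $T\subseteq[N]\times[H]$, $|T|=t$, $B\subseteq[N]$ and $|B|=b$. We claim
$$\#\{(T,B):\operatorname{own}(T)\cup B\text{ is }K\text{-coactive}\}\le\Gamma\binom{KH}t\binom Kb.\tag{4}$$
The number $n_u$ of pairs for which $\operatorname{own}(T)\cup B$ equals a given $u$-set depends only on $u$. It vanishes unless $1\le u\le d+1$. By Proposition 4.1, the left side of (4) is at most $\Gamma\sum_un_u\binom Ku$. This sum counts all pairs built from $K$ experts, which proves (4).

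**Step 2: Splitting by dimension.** By Lemma 3.4 the number of regions is $\sum_{m=0}^dR_m$, where $R_m$ counts the pairs $(T,I)$ of that lemma with $|T|=d-m$. Put $\Lambda=\Gamma(KH)^d/d!$.

*Case $m=0$.* The point $L_T$ determines $I$, and $\operatorname{own}(T)$ is $K$-coactive. So (4) with $b=0$ gives $R_0\le\Lambda$.

*Cases $m=1,2$.* A top set of size $k$ among $n$ affine functions on $\mathbb R^m$ is a $k$-set of their coefficient vectors in $\mathbb R^{m+1}$, that is, a $k$-subset cut off by an open half-space. For an absolute constant $C_0$, the number of $k$-sets is at most $C_0nk^{1/3}$ in $\mathbb R^2$ (Dey, 1998) and at most $C_0nk^{3/2}$ in $\mathbb R^3$ (Sharir et al., 2001).

For fixed $T$, let $W_T$ be the union of the coalitions paired with $T$. These coalitions are top sets of the $|W_T|$ functions $z_j|_{L_T}$, $j\in W_T$. For each such $j$, the set $\operatorname{own}(T)\cup\{j\}$ is $K$-coactive. So (4) with $b=1$ gives $\sum_T|W_T|\le\Gamma K\binom{KH}{d-m}$. Therefore
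$$R_1\le C_0\Lambda\,d\,\frac{k^{1/3}}H,\qquad R_2\le C_0\Lambda\binom d2\frac{k^{1/2}}{H^2}.$$

*Case $m\ge3$.* Apply Lemma A.1 to $I$ on the flat $L_T$. It yields a set $B$ of size $m+1$ such that $I\cup B$ is a top set. Since $|I\cup B|\le k+d+1\le K$, the set $\operatorname{own}(T)\cup B$ is $K$-coactive. Each $(T,B)$ arises from at most $2^{m+1}$ coalitions. By (4),
$$R_m\le2^{m+1}\Gamma\binom{KH}{d-m}\binom K{m+1}\le\Lambda\binom dm2^m\frac{2K}{(m+1)H^m}\le2\Lambda\binom dm2^m\frac k{H^3}.$$

**Step 3: Summation.** Each of $k^{1/3}/H$ and $k^{1/2}/H^2$ is at most $1+k/H^3$. Hence, for an absolute constant $C_1$,
$$\sum_mR_m\le C_1\Bigl(1+\frac k{H^3}\Bigr)3^d\Lambda=C_1\Bigl(1+\frac k{H^3}\Bigr)12^d\,\Gamma\,\frac{(kH)^d}{d!}.$$
For every integer $n\ge1$ we have $n^d/d!\le e^d\Phi(n,d)$. If $d\le n$, this follows from $n^d/d!\le(en/d)^d\le e^d\binom nd$. If $d>n$, it follows from $n^d/d!\le e^n$.

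Since $d+1\le3s$, all factors exponential in $d$ are absorbed into $c_2^s$. ∎

## Appendix D: Proof of Theorem 4.4

Steps 1–4 prove (i), and in them $d\ge2k-1$.

**Step 1: The layer.** Identify $\mathbb R^d$ with the following affine space of pairs of real polynomials:
$$\{(p,q):\ p\text{ monic of degree }2k,\ \ \deg q\le d-2k,\ \ p(0)=q(0)\}.$$
When $d=2k-1$, the degree condition means $q=0$. The dimension is $2k+(d-2k+1)-1=d$.

Let $t_i=M^i$ with $M=4^{k+1}$. Choose distinct nonzero reals $u_{i,\nu}$ for $i\in[N]$ and $3\le\nu\le d$. Define the affine functions
$$z_i=-p(t_i),\qquad\ell_{i,1}=p(2t_i),\qquad\ell_{i,2}=p(t_i/2),\qquad\ell_{i,\nu}=q(u_{i,\nu})\quad(\nu\ge3).$$
For a small $\varepsilon>0$, the neurons are
$$g_{i,h}=\sum_{\nu=1}^d(\varepsilon h)^{\nu-1}\ell_{i,\nu}.$$
We use this formula for all $h\le H+d$. Only the indices $h\le H$ belong to the layer.

**Step 2: The limiting vertices lie in the correct cells.** Let $I=\{i_1<\dots<i_k\}$. Suppose
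$$m_1\ge1,\qquad m_2,\dots,m_k\ge2,\qquad\sum_jm_j=d.\tag{5}$$
We claim that the $d$ equations
$$\ell_{i_j,\nu}=0\qquad(j\in[k],\ 1\le\nu\le m_j)\tag{6}$$
have a unique solution, and that it lies in $\mathcal V_I$.

*Suppose $m_1\ge2$.* The equations force $p(t)=\prod_{i\in I}(t-t_i/2)(t-2t_i)$. They also prescribe $d-2k$ nonzero roots of $q$, which together with $q(0)=p(0)$ determine a unique $q$. We have $p(t_i)<0$ for $i\in I$ and $p(t_i)>0$ for $i\notin I$. So the solution lies in $\mathcal V_I$.

*Suppose $m_1=1$.* The equations prescribe $d-2k+1$ roots of $q$. Thus $q=0$ and $p(0)=0$, and the unique solution has
$$p(t)=t\,(t-2t_{i_1})\prod_{j\ge2}(t-t_{i_j}/2)(t-2t_{i_j}).$$
Again $p(t_i)<0$ for $i\in I$, and $p(t_i)>0$ for $i\notin I$ with $i>i_1$. It remains to compare $I$ with the indices below $i_1$. Let $\Pi$ be the product of the $2k-1$ positive roots.

- If $i<i_1$, then $t_i$ is smaller than every positive root. So $|p(t_i)|\le t_i\Pi\le t_{i_1}\Pi/M$.
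- If $i\in I$, every positive root $\xi$ satisfies $\xi\ge2t_i$ or $\xi\le t_i/2$, so $|t_i-\xi|\ge\xi/2$. Hence $|p(t_i)|\ge2^{1-2k}t_{i_1}\Pi>t_{i_1}\Pi/M$.

The logits in $I$ therefore exceed all others, which proves the claim.

**Step 3: From the limit to the neurons.** Fix $I$ and $\mathbf m$ as in (5). Choose $m_j$ distinct indices $h\le H+d$ for each expert $i_j$.

The function $g_{i,h}$ is the value at $y=\varepsilon h$ of the polynomial $\sum_\nu y^{\nu-1}\ell_{i,\nu}$. A polynomial vanishes at $m$ distinct nodes if and only if its first $m$ Newton divided differences at those nodes vanish. Here the divided difference on $\nu$ nodes is an affine function of $(p,q)$ whose coefficients tend to those of $\ell_{i,\nu}$ as $\varepsilon\to0$.

The $d$ chosen equations $g_{i,h}=0$ are thus equivalent to a system converging to the nonsingular system (6). For small $\varepsilon$ they have a unique solution, and it lies in the open set $\mathcal V_I$. There are finitely many choices, so one $\varepsilon$ works for all.

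Now let $T\subseteq I\times[H]$ contain $m_j$ neurons of expert $i_j$, where $\mathbf m$ is any admissible vector. By admissibility, $T$ extends to a system of the kind just considered. So its neurons have linearly independent linear parts, and $L_T$ meets $\mathcal V_I$. Together these two properties survive a small perturbation of the layer into general position. Lemma 3.4 gives $\mathcal C\ge\binom Nk\Psi(k,H,d)$.

**Step 4: Comparing $\Psi$ with $\Phi$.** Let $\mathbf b=(1,2,\dots,2)$. Start from any $\mathbf m\in\{0,\dots,H\}^k$ with $\sum_jm_j\le d$. While there are $i,j$ with $m_i>b_i$ and $m_j<b_j$, move one unit from $m_i$ to $m_j$, choosing the pair by a fixed rule.

Before each move $m_i\ge2>m_j$. The move therefore multiplies $\prod_l\binom H{m_l}$ by
$$\frac{m_i}{m_j+1}\cdot\frac{H-m_j}{H-m_i+1}\ge1.$$
Each move lowers $\sum_j\max(b_j-m_j,0)$ by one, so there are at most $2k-1$ moves. At the end, either $\mathbf m\ge\mathbf b$ or $\mathbf m\le\mathbf b$ coordinatewise. In both cases $\mathbf m$ is admissible, since $\sum_jm_j\le d$ and $\sum_jb_j\le d$.

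The total change is a difference of two nonnegative integer vectors, each with sum at most $2k-1$. So at most $\binom{3k-1}k^2\le64^k$ starting vectors lead to a given final vector. Hence $\Phi(kH,d)\le64^k\Psi(k,H,d)$, completing (i).

**Step 5: Arbitrary dimension.** If $s=k$, then (ii) follows from (i) and $\binom Nk\ge(N/k)^k$. Otherwise $2s-1\le d\le2s$. Put
$$a=\lfloor k/s\rfloor,\qquad k'=as\ge k/2,\qquad N'=\Bigl\lfloor\frac{N-(k-k')}a\Bigr\rfloor\ge s.$$
Take an optimal Top-$s$ layer with $N'$ experts of width $aH$, and fix one point in each region. Split each expert into $a$ experts of width $H$ with the same logit. Add $k-k'$ experts with a very high constant logit, and fill up to $N$ experts with a very low constant logit. Give the added experts constant positive neurons.

The fixed points lie in distinct regions of the resulting Top-$k$ layer. By (i),
$$\mathcal C(N,k,H,d)\ge\mathcal C(N',s,aH,d)\ge64^{-s}\Bigl(\frac{N'}s\Bigr)^s\Phi(k'H,d).$$
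Here $N'/s\ge\frac{N-(k-k')}{2k'}\ge\frac N{2k}$.

Finally, $\Phi(2n,d)\le(2e)^d\Phi(n,d)$ for all $n\ge1$. For $d\le n$, use $\Phi(2n,d)\le(2en/d)^d\le(2e)^d\binom nd$. For $d>n$, use $\Phi(2n,d)\le4^n$. So $\Phi(k'H,d)\ge(2e)^{-2s}\Phi(kH,d)$, which proves (ii). ∎

## Appendix E: Proof of Theorem 4.7

**Step 1: Reduction to balls and bins.** The *type* of $T\subseteq[k]\times[H]$ is the vector of its $k$ row sizes. Let $T$ be uniform among the subsets of size at most $d$. For the bounds on $\rho$ we may assume $kH\ge2d$, since otherwise they are trivial with $c_3\ge2$.

For $1\le t\le d$ we have $\binom{kH}{t-1}\le\frac{2d}{kH}\binom{kH}t$. Hence $\Pr(|T|<d)\le2d/(kH)$. Also, $d$ independent uniform draws from $[k]\times[H]$ contain a repetition with probability at most $d^2/(2kH)$. The type of $T$ is therefore within total variation distance $3d^2/(kH)$ of the occupancy vector of $d$ balls in $k$ bins.

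An occupancy vector is admissible with probability $\alpha$. For $d\ge2k-1$, Theorem 4.4(i) thus gives $\rho\ge\alpha-3d^2/(kH)$. For smaller $d$ we have $\alpha=0$. This proves the lower bound.

For the upper bound, take an optimal layer in general position and an independent uniform injection $\pi:[k]\to[N]$. Write $\pi T=\{(\pi(j),h):(j,h)\in T\}$. Call $(\pi,T)$ *good* if $L_{\pi T}$ meets $\mathcal V_{\pi([k])}$. By Lemma 3.4, $\rho$ is the probability that $(\pi,T)$ is good.

Let $P(\mathbf m)$ be this probability conditional on $T$ having type $\mathbf m$, with $P(\mathbf m)=0$ if some $m_j>H$. Then
$$\rho\le\mathbb E\,P(\mathbf m)+\frac{3d^2}{kH},\tag{7}$$
where $\mathbf m$ is the occupancy vector. From now on $\sum_jm_j=d$.

**Step 2: An empty row, or two rows of size one.** Suppose $m_i=0$. Condition on $T$ and on $\pi$ outside $i$. This fixes the point $L_{\pi T}$, so at most one of the $N-k+1$ values of $\pi(i)$ is good. Hence $P(\mathbf m)\le1/(N-k+1)$.

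Suppose $m_i=m_j=1$ with $i\neq j$. Condition on $T$ and on $\pi$ outside $\{i,j\}$. The other rows cut out a plane. If the outcome is good, then $\{\pi(i),\pi(j)\}$ is a top set of the $n=N-k+2$ remaining logits restricted to that plane. By Lemma A.2 in dimension two, there are $O(n)$ such pairs. Hence $P(\mathbf m)=O(1/n)$.

**Step 3: One row of size one, all others of size at least two.** Each such type is uniquely $\hat{\mathbf m}-\mathbf e_i$, where $\hat{\mathbf m}$ has sum $d+1$, all its entries are at least $2$, and $i\in D=\{j:\hat m_j=2\}$. We claim that
$$\sum_{i\in D}P(\hat{\mathbf m}-\mathbf e_i)\le1+|D|\sqrt\delta,\qquad\delta=O(n^{-1/r}),\tag{8}$$
where $n=N-k+2$ and $r$ is the constant of Proposition 4.2.

This is trivial unless two terms are nonzero, and in that case all $\hat m_j\le H$. Choose $\hat T$ uniformly of type $\hat{\mathbf m}$, independently of $\pi$. For $i\in D$, obtain $T^{(i)}$ by deleting a uniformly chosen element from row $i$. The event $E_i$ that $(\pi,T^{(i)})$ is good has probability $P(\hat{\mathbf m}-\mathbf e_i)$.

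Fix distinct $i,j\in D$. Condition on $\hat T$ and on $\pi$ outside $\{i,j\}$. The other rows contain $d-3$ neurons and cut out a three-dimensional flat $F$. For each of the $n$ remaining experts $a$, the two neurons of $a$ indexed by row $i$ of $\hat T$ cut out a line $L_a\subset F$. Those indexed by row $j$ cut out a line $L'_a\subset F$.

Form a bipartite graph on two copies of the remaining experts. Join $a$ to $b\ne a$ if each of $L_a$ and $L'_b$ contains a point where $z_a$ and $z_b$ exceed all other remaining logits. If $E_i\cap E_j$ occurs, then $(\pi(i),\pi(j))$ is an edge: $E_j$ supplies the point on $L_{\pi(i)}$, and $E_i$ supplies the point on $L'_{\pi(j)}$.

No expert is joined to itself, so the two sides of any $K_{r,r}$ in this graph would be disjoint. Proposition 4.2 therefore shows that there is no $K_{r,r}$. By the theorem of Kővári, Sós and Turán (1954), such a graph has $O(n^{2-1/r})$ edges. Thus $\Pr(E_i\cap E_j)\le\delta=O(n^{-1/r})$.

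Let $X=\sum_{i\in D}\mathbf 1_{E_i}$. Then $(\mathbb EX)^2\le\mathbb E(X^2)\le\mathbb EX+|D|^2\delta$, which implies (8).

**Step 4: Summation.** For every $i\in D$, the occupancy vector equals $\hat{\mathbf m}-\mathbf e_i$ with the same probability
$$w(\hat{\mathbf m})=\frac{2\,d!}{k^d\prod_j\hat m_j!}.$$
Summing over $\hat{\mathbf m}$ gives $\sum w=\frac{2k}{d+1}\omega_{d+1}$. Also $\sum w|D|\le1$, because this sum is the probability of the types in Step 3. These types therefore contribute at most $\frac{2k}{d+1}\omega_{d+1}+\sqrt\delta$ to $\mathbb EP(\mathbf m)$.

Types with all entries at least two contribute at most $\omega_d$. All other types are covered by Step 2. With (7), this proves the upper bound with $\gamma=1/(2r)$.

**Step 5: Comparing $\alpha$ and $\beta$.** Let $f(x)=e^x-1-x$ and $a_d=[x^d]f^k$. Then
$$\frac{k^d}{d!}\,\omega_d=a_d,\qquad\frac{k^d}{d!}\,\alpha=[x^d](e^x-1)f^{k-1},\qquad\frac{k^d}{d!}\,\beta=a_d+2a_{d+1}=[x^d]\Bigl(1+\frac2x\Bigr)f\cdot f^{k-1}.$$
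The series $(1+2/x)f$ and $e^x-1$ have no constant term and the same linear term. For $j\ge2$, the ratio of their coefficients of $x^j$ is $1+\frac2{j+1}\in[1,\frac53]$. Since $\omega_d\le\alpha$ by definition, this proves item 1.

For $d=2k-1$ only the lowest-order terms contribute. The expressions for $\alpha$ and $\beta$ above both equal $2^{1-k}$, proving item 2.

For item 3, write $f=x^2G$ with $G=\sum_{j\ge0}x^j/(j+2)!$. Coefficientwise $G'\le G$. Hence, for $d\ge2k$,
$$(d+1-2k)\,a_{d+1}=[x^{d-2k}]\,kG'G^{k-1}\le k\,a_d.$$
So $a_d+2a_{d+1}\le\frac{d+1}{d+1-2k}\,a_d$. ∎

## Appendix F: Proof of Corollary 5.3

**(i)** Erdős and Rényi (1961) proved the following. If $k\to\infty$ and $d=k(\ln k+\ln\ln k+c+o(1))$, then the probability $\omega_d$ that every bin receives at least two balls tends to $\exp(-e^{-c})$. Since $d/k\to\infty$, items 1 and 3 of Theorem 4.7 show that $\alpha$ and $\beta$ have the same limit. The error terms in that theorem tend to zero by hypothesis.

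**(ii)** For $k=1$ we have $\Psi=\Phi$, so $\rho=1$. Let $k\ge2$ and $n=kH$. A type with sum at most $d$ is admissible if all its entries are at least two. A union bound over the rows gives
$$\Phi(n,d)-\Psi(k,H,d)\le k\bigl[\Phi(n-H,d)+H\,\Phi(n-H,d-1)\bigr].\tag{9}$$

Let $\mu_\nu$ be the mean size of a uniformly chosen subset of $[\nu]$ of size at most $d$. The subset contains the element $\nu$ with probability $\mu_\nu/\nu$, so
$$\frac{\Phi(\nu-1,d-1)}{\Phi(\nu,d)}=\frac{\mu_\nu}\nu,\qquad\frac{\Phi(\nu-1,d)}{\Phi(\nu,d)}=1-\frac{\mu_\nu}\nu.$$
Put $d'=\min(d,\nu)$. Since $\binom\nu{d'-t}\ge\binom\nu t$ for $t\le d'/2$, we have $d'/2\le\mu_\nu\le d'$.

Let $\nu_0=n-H+1\ge n/2$. Then $H\mu_{\nu_0}/\nu_0\le2\tau$, so the bracket in (9) is at most $(1+2\tau)\Phi(\nu_0,d)$. For $\nu\le n$ we have $\mu_\nu/\nu\ge\tau/(2H)$. Therefore
$$\Phi(\nu_0,d)\le e^{-(H-1)\tau/(2H)}\Phi(n,d)\le e^{-(\tau-1)/2}\Phi(n,d).$$
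Combining these estimates with $\rho\ge\Psi(k,H,d)/\Phi(n,d)$, from Theorem 4.4(i), proves (ii). ∎
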